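# The Price of a Single Proposal in Repeated Delegated Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated delegated choice problem of Hajiaghayi, Mahdavi, Rezaei and Shin (AAAI'24), a principal learns which solutions to declare eligible by watching what a self-interested agent proposes. A revelation principle is used there to restrict the agent to one proposal per round. We ask what this restriction costs a principal who is still learning.

Suppose that a myopic agent holds $K$ arbitrarily correlated solutions, each of one of $N$ known types, and may submit $r$ of them. For fixed $K\ge2$ and every horizon $T$ beyond a polynomial in $N$, we prove that the minimax regret against the best eligible set is $\Theta(\sqrt{N^{K-r+1}T})$. Each further proposal therefore divides the regret by $\sqrt N$, even though it never changes which solution is accepted. The lower bound applies to arbitrary messages of the same length as the shortlist. It also determines the minimax regret of bandits with degree-$K$ polynomial rewards on the hypercube. In contrast, a principal who tolerates a constant loss per round needs only $N^{O(\sqrt K)}$ rounds of single proposals.

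## 1 Introduction

A principal who delegates a choice sees only what her agent shows her. In the model of Armstrong and Vickers (2010) and Kleinberg and Kleinberg (2018), she announces a set of eligible solutions, and the agent proposes his favorite among the eligible solutions that he holds. Hajiaghayi et al. (2024) introduced the repeated version, in which she must learn a good eligible set from his proposals. Their model lets the agent submit any number of solutions. They then invoke a revelation principle and work with one proposal per round.

For an example, think of a firm that hires through a recruiting agency. For each opening the agency has a handful of candidates, and it earns more from some than from others. The firm publishes the profiles that it will accept. It could ask for one name, or it could ask for a shortlist and still hire the agency's favorite acceptable candidate. Today's hire is the same either way. The shortlist, however, tells the firm which profiles tend to be available *together*, and this helps it predict whom the agency would send under a different rule.

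How much is this information worth? The answer is not obvious, since a firm that sees one name at a time can also probe the pool by changing its rule adaptively.

| Proposals per round | Minimax regret |
|---|---|
| $1$ | $\Theta(\sqrt{N^{K}T})$ |
| $r$ | $\Theta(\sqrt{N^{K-r+1}T})$ |
| $K$ | $\Theta(\sqrt{NT})$ |

*Table 1: Regret against a myopic agent with $K\ge2$ solutions and $N$ types, for $T\ge N^{3K+11}$. Constants depend only on $K$.*

**Our contributions.** Table 1 states the main result. The main proofs are in the appendix.

The upper bound (Theorem 3.1) comes from a simple request: the agent submits his favorite eligible solution together with his $r-1$ favorites overall. It holds for every horizon. At the cost of a delay factor, it extends to a discounting strategic agent (Theorem 3.2).

Our main technical contribution is the matching lower bound (Theorem 4.2). It holds even if the principal may replace the shortlist by any function of the agent's solutions that takes equally many values. The usual approach of hiding one correlation among many gives $\Omega(\min\{T,\sqrt{N^{K-r}T}\})$ for every horizon (Theorem 4.1), which is short by a factor of $\sqrt N$. To recover this factor, we build an instance with order $N^{K-1}$ hiding places, none of which can be ruled out without measuring order $N$ numbers. For $r=1$, both lower bounds also cover randomized acceptance rules.

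Finally, we show that the exponent $K$ is the price of high precision. With single proposals, $N^{O(\sqrt K)}$ rounds suffice to come within any fixed additive error of the best eligible set (Theorem 5.1).

### 1.1 Related Works

**Repeated delegation.** The closest work is Hajiaghayi et al. (2024), whose model and benchmark we use. For stochastic utilities, they obtain regret $O(\sqrt{T\log T})$ relative to the best *threshold*, under a curvature assumption. We compete with all eligible sets and allow arbitrary correlation, but we assume finitely many types. Theorem 4.1 shows that some such restriction is needed, already for $K=2$.

**Multiple proposals.** Guo and Shmaya (2023) compare one proposal with many in one-shot project choice. There, extra proposals help by serving as fallback outcomes. Gan and Li (2026) study Bayesian screening of an agent who can conceal projects. In our comparison, extra proposals serve only as data. In dynamic pricing, Dai et al. (2026) show that menus can have lower regret than posted prices.

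**Choice models.** A myopic agent behaves like a consumer with a known ranking and a random consideration set. Aouad et al. (2021) study offline assortment optimization in such models. Susan et al. (2022) study active learning of nonparametric choice models.

**Polynomial bandits.** The value of an eligible set is a polynomial of degree $K$ in its indicator vector. Linear bandit methods therefore give regret $O(\sqrt{N^{K+1}T})$ (Bubeck et al., 2012). On the Euclidean ball, Huang et al. (2021) prove a lower bound of order $\sqrt{N^KT}$ and show that adaptive methods nearly attain it for low-rank polynomials. On the hypercube, van Doornmalen et al. (2026) determine the sample complexity of estimating a low-degree polynomial uniformly. A lower bound for estimation does not give one for regret, because the learner only has to locate a maximizer. Theorem 4.2 supplies the regret bound.

## 2 Problem Setup

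There is a known *catalogue* of $N\ge2$ types. Type $u\in[N]$ is worth $x_u\in[0,1]$ to the principal and $y_u\in(0,1]$ to the agent. We number the types in the agent's order of preference, so that $y_1\ge\dots\ge y_N$, and resolve ties in the principal's favor.

In round $t$ the agent privately draws $K$ solutions. Let $S_t\subseteq[N]$ be the set of their types, so $|S_t|\le K$. The sets $S_t$ are i.i.d. from an unknown and arbitrary distribution $\mathcal D$.

If the eligible set is $E\subseteq[N]$, the agent's favorite eligible type is $\min(S\cap E)$. Write
$$f_S(E)=x_{\min(S\cap E)},\qquad V(E)=\mathbb E_{S\sim\mathcal D}f_S(E),\qquad \mathrm{Opt}=\max_EV(E),$$
where $f_S(E)=0$ if $S\cap E=\emptyset$.

**Definition 2.1 ($r$-proposal mechanism).** In each round, using past submissions and her own randomness, the principal announces an eligible set $E_t$ and a *request* $\sigma_t$. The request maps each $S$ to a subset of $S$ of size at most $r$, which contains $\min(S\cap E_t)$ whenever this exists. The agent submits at most $r$ of his solutions. The principal accepts his favorite eligible one among them, if there is any.

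Submitting $\sigma_t(S_t)$ is a best response for a myopic agent, and we assume that he does so. Section 3.1 removes the reliance on this tie-breaking. The case $r=1$ is the single-proposal mechanism of Hajiaghayi et al. (2024).

**Regret.** The regret of a mechanism is $T\cdot\mathrm{Opt}$ minus the principal's expected total utility. Against a myopic agent it equals
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{Opt}-V(E_t)\big).$$
Let $R_r(N,K,T)$ be the least regret that an $r$-proposal mechanism can guarantee for all $\mathcal D$, on the worst catalogue of size $N$. Throughout, $1\le r\le K$.

**The revelation principle.** Theorem 2.2 of Hajiaghayi et al. (2024) reproduces the outcome of a given mechanism and agent policy by making eligible whatever that mechanism would select. This selection can depend on earlier submissions that a single-proposal principal never sees. The argument thus does not produce one single-proposal mechanism that works for every unknown $\mathcal D$. Our results show that no reduction of that stronger kind exists.

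## 3 Learning from Shortlists

**Theorem 3.1.** *Let $d=\sum_{j\le K-r}\binom Nj$. There is an $r$-proposal mechanism with*
$$\mathrm{Reg}(T)\le2\sqrt{(2K+2^r)\,N\,d\,T}$$
*against a myopic agent. For fixed $K$ this is $O(\sqrt{N^{K-r+1}T})$.*

Let $H(S)$ consist of the first $r-1$ types of $S$, or all of $S$ if it has fewer. The principal requests $H(S)$ together with $v=\min(S\cap E)$. She can recover both from the submission.

The idea is to estimate the contribution of each observation $o=(H,v)$ separately. At most $K-r$ unseen solutions could have been preferred to $v$, so this contribution has low degree. Put $e_u=\mathbf 1\{u\in E\}$, and let $\mathcal L_o$ be the space of functions of $E$ of the form
$$e_v\prod_{u\in H,\;u<v}(1-e_u)\cdot P(e_1,\dots,e_N),\qquad\deg P\le K-r.$$
For a distribution $\pi$ on eligible sets with full support, take an orthonormal basis $(g_i)$ of $\mathcal L_o$ in $L^2(\pi)$ and define
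$$\Phi_o^\pi(E,E')=\sum_ig_i(E)g_i(E').$$

> **Algorithm 1: ShortlistWeights**
>
> Set $\eta=\sqrt{N/((2K+2^r)dT)}$ and $\beta=\min\{1,2^rd\eta\}$. Let $U$ be uniform on the subsets of $[N]$. For $t=1,\dots,T$:
>
> 1. Let $q_t(E)\propto\exp\big(\eta\sum_{s<t}\hat f_s(E)\big)$ and $\pi_t=(1-\beta)q_t+\beta U$.
> 2. Announce $E_t\sim\pi_t$ with the request above.
> 3. If a solution $v$ is accepted and the observation is $o=(H,v)$, set $\hat f_t(\cdot)=x_v\Phi_o^{\pi_t}(E_t,\cdot)$. Otherwise set $\hat f_t=0$.

This is the exponential weights method for linear bandits (Bubeck et al., 2012), with one least-squares estimator for each observation. There are many possible observations, but a given $S$ can produce at most $K$ of them, which keeps the variance small. Our concern is regret, and we make no claim of computational efficiency.

### 3.1 Strategic Agent

An agent who looks ahead may prefer to withhold the extra solutions. A small lottery over the shortlist makes disclosure strictly optimal within a round. The delay technique of Haghtalab et al. (2022) then applies. Let the agent maximize his expected $\gamma$-discounted utility, and write $T_\gamma=1/(1-\gamma)$.

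**Theorem 3.2.** *Suppose that consecutive terms of $y_1,\dots,y_N,0$ differ by at least $\Delta>0$. There is a mechanism with $r$ proposals per round and randomized acceptance whose regret against every optimal policy of the agent is at most*
$$2\sqrt{(2K+2^r)\,N\,d\,D\,T}+1,\qquad D=O\big(T_\gamma\log(2rTT_\gamma/\Delta)\big).$$

## 4 Lower Bounds

In this section and its proofs, $K\ge2$ is fixed, $N$ is large enough in terms of $K$, and hidden constants depend only on $K$. We prove the bounds for a more powerful principal.

In the *$L$-message game*, she picks in each round an eligible set $E_t$ and an arbitrary function $\sigma_t$ from sets to $[L]$. She observes only $\sigma_t(S_t)$, and her regret is $\mathbb E\sum_t(\mathrm{Opt}-V(E_t))$. An $r$-proposal mechanism is a strategy in this game with $L=(N+1)^r$.

**Theorem 4.1.** *There is a catalogue of size $N$ on which, for all $L$ and $T$, every strategy in the $L$-message game has worst-case regret $\Omega\big(\min\{T,\sqrt{N^KT/L}\}\big)$.*

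In particular, single proposals incur linear regret up to time $N^{K-1}$. The proof hides one of order $N^K$ orthogonal correlations, in the spirit of Feldman et al. (2018). Each candidate can be tested by measuring a single number, which is why this bound is not tight.

**Theorem 4.2.** *There is a catalogue of size $N$ on which, for all $L$ and all $T\ge N^{3K+11}$, every strategy in the $L$-message game has worst-case regret $\Omega\big(\sqrt{N^{K+1}T/L}\big)$.*

In the hard instance, the unknown part of $\mathcal D$ is a matrix with $n=\Theta(N)$ rows and $n^{K-1}$ columns. The known part forces every good eligible set to encode a column and a word of a fixed code. The value of the set measures the correlation between the two. One column is a noisy codeword, and the others are pure noise.

The code is $\Omega(n)$-wise independent, so a noisy codeword looks like noise to anyone who reads few of its entries. The difficulty is that the principal is not confined to reading entries. She makes a very large number of weak, adaptive measurements, each of which may involve every entry. We show that the two kinds of column remain hard to distinguish until the trace of her Fisher information about the column is of order $n$. She cannot afford this for most columns.

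Theorems 3.1 and 4.2 together give our main result.

**Corollary 4.3.** *For $T\ge N^{3K+11}$, we have $R_r(N,K,T)=\Theta\big(\sqrt{N^{K-r+1}T}\big)$.*

For $r\ge2$, the corollary concerns acceptance by eligible sets, as in Definition 2.1. It does not cover rules that make the acceptance of one solution depend on the others submitted in more general ways. For $r=1$, a general rule just assigns an acceptance probability to each type, and this freedom does not help.

**Corollary 4.4.** *For each $T\ge2$, the bounds of Theorems 4.1 and 4.2 with $L=N+1$ hold, less an additive $1$, for single-proposal mechanisms with arbitrary acceptance probabilities.*

*Proof.* The hard catalogues use only the order of the agent's utilities, so we may take $y_u=T^{-u}$. Given acceptance probabilities $p_t(u)$, put $E_t=\{u:p_t(u)>1/T\}$. The agent maximizes $p_t(u)y_u$, with any fixed tie-breaking rule. He strictly prefers $\min(S_t\cap E_t)$ to every later type. So he proposes this type or one outside $E_t$, and the principal expects at most $f_{S_t}(E_t)+1/T$. His proposal is a function of $S_t$ with at most $N+1$ values. ∎

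The case $L=2$ has a consequence outside delegation.

**Corollary 4.5.** *Consider bandits with action set $\{0,1\}^N$ and Bernoulli rewards whose mean is a polynomial of degree at most $K$. For $T\ge N^{3K+11}$, the minimax regret is $\Theta(\sqrt{N^{K+1}T})$.*

*Proof.* The function $V$ is such a polynomial. Comparing $f_S(E)$ with a uniform random number gives a two-valued message with mean $V(E)$, so Theorem 4.2 applies. The upper bound is the $O(\sqrt{d'T\log|\mathcal A|})$ bound for linear bandits with a finite action set $\mathcal A$ in dimension $d'$ (Bubeck et al., 2012), with $d'=O(N^K)$ and $|\mathcal A|=2^N$. ∎

## 5 Many Solutions

Theorem 4.1 might suggest that nothing useful can be learned from single proposals before round $N^{K-1}$. However, its constant shrinks with $K$, and a fixed accuracy is available much sooner.

**Theorem 5.1.** *For all $N$, $K$ and $\varepsilon\in(0,1/2)$, there is a single-proposal mechanism with*
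$$\mathrm{Reg}(T)\le\varepsilon T+\varepsilon^{-2}\log(1/\varepsilon)\cdot N^{O(\sqrt{K\log(1/\varepsilon)})}$$
*against a myopic agent. The hidden constant is absolute.*

The mechanism explores only eligible sets with $O(\sqrt{K\log(1/\varepsilon)})$ types, and records only whether an eligible solution was proposed. This is enough to predict the value of every eligible set. The method is approximate inclusion–exclusion (Linial and Nisan, 1990), used as in the release of marginals by Thaler et al. (2012). We adapt it to track *which* eligible solution comes first.

## 6 Conclusion

Restricting the agent to one proposal can multiply the principal's regret by order $N^{(K-1)/2}$. Each added proposal recovers a factor of $\sqrt N$, and no other message of the same length does better.

Three questions remain open. For horizons below $N^{3K+11}$, our bounds differ by up to $\sqrt N$. We do not know whether the exponent $\sqrt K$ in Theorem 5.1 is needed. Finally, our lower bounds concern a myopic agent, and a forward-looking agent who knows $\mathcal D$ might be induced to reveal it faster.

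## A Proof of Theorem 3.1

The claimed bound equals $2\eta(2K+2^r)dT\ge2\beta T$. It is trivial if $\beta>1/2$, so assume $\beta=2^rd\eta\le1/2$. Fix a round, condition on the past and on $S_t=S$, and drop the index $t$.

**Unbiasedness.** Put $H=H(S)$. For $v\in S$, the observation $o=(H,v)$ occurs exactly when
$$I_v(E)=e_v\prod_{u\in S,\;u<v}(1-e_u)$$
equals $1$. If $v\in H$, every $u$ in the product lies in $H$. Otherwise $|H|=r-1$, and at most $K-r$ of them lie outside $H$. In both cases $I_v\in\mathcal L_o$.

The kernel $\Phi_o^\pi$ reproduces the functions in $\mathcal L_o$. Hence
$$\mathbb E\hat f(E')=\sum_{v\in S}x_v\sum_E\pi(E)I_v(E)\Phi^\pi_{(H,v)}(E,E')=\sum_{v\in S}x_vI_v(E')=f_S(E').$$

**Variance.** By orthonormality, $\sum_{E'}\pi(E')\Phi_o^\pi(E,E')^2=\Phi_o^\pi(E,E)$. The $\pi$-average of the right side is $\dim\mathcal L_o\le d$. Since $q\le2\pi$,
$$\mathbb E\sum_{E'}q(E')\hat f(E')^2\le2\sum_{v\in S}\sum_E\pi(E)\Phi^\pi_{(H,v)}(E,E)\le2Kd.$$

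**Range.** The space $\mathcal L_o$ consists of the polynomials of degree at most $K-r$ on a subcube of $U$-measure at least $2^{-r}$, extended by zero. The parity functions of this subcube give an $L^2(U)$-orthonormal basis bounded by $2^{r/2}$. So every $g\in\mathcal L_o$ satisfies
$$g(E)^2\le2^rd\,\|g\|_U^2\le(2^rd/\beta)\,\|g\|_\pi^2.$$
Thus $\Phi_o^\pi(E,E)\le2^rd/\beta=1/\eta$, and Cauchy–Schwarz gives $|\eta\hat f|\le1$.

**Regret.** We have $e^z\le1+z+z^2$ for $|z|\le1$. The usual potential argument therefore gives, for every $E^*$,
$$\sum_t\Big(\hat f_t(E^*)-\sum_Eq_t(E)\hat f_t(E)\Big)\le\frac{N\ln2}\eta+\eta\sum_t\sum_Eq_t(E)\hat f_t(E)^2.$$
Sampling from $\pi_t$ in place of $q_t$ costs at most $\beta$ per round. Taking expectations, we obtain $\mathrm{Reg}(T)\le N/\eta+\eta(2K+2^r)dT$, which is the claim. ∎

## B Proof of Theorem 3.2

Let $\alpha=\Delta/(4T)$. With probability $1-\alpha$, the principal accepts as before. Otherwise she picks one of the $r$ slots of the shortlist uniformly and accepts the type in it, if any. A submitted set $P$ of at most $r$ distinct types then gives the agent
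$$(1-\alpha)\,y_{\min(P\cap E)}+\frac\alpha r\sum_{u\in P}y_u,$$
where the first term is zero if $P\cap E=\emptyset$.

Let $P^*$ contain $v=\min(S\cap E)$, if it exists, and fill the remaining slots with the agent's favorites. Omitting $v$ loses at least $(1-\alpha)\Delta-\alpha\ge\Delta/2$. Any other departure from $P^*$ lowers $\sum_{u\in P}y_u$ by at least $\Delta$. So $P^*$ is optimal within the round by a margin of at least $\alpha\Delta/r$. It also reveals $(H(S),v)$.

Let $D$ be the least positive integer with $\gamma^DT_\gamma<\alpha\Delta/r$. Run $D$ independent copies of Algorithm 1 in rotation. A submission in round $t$ affects no later round before $t+D$, so its effect on the agent's continuation utility is smaller than the margin. Every optimal policy therefore submits $P^*$ almost surely.

Summing the bound of Theorem 3.1 over the copies and applying Cauchy–Schwarz gives the first term. The lottery costs at most $\alpha T\le1$. ∎

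## C The Hard Instances

Both lower bounds use the following construction. Let $n$ be a power of two, let $I=\mathbb F_2^{\log_2n}$, and let $\chi_a(i)=(-1)^{a\cdot i}$ for $a,i\in I$.

Let $\Gamma$ be a satisfiable system of $O(n)$ constraints on $O(n)$ variables with values $\pm1$. Each constraint involves at most four variables. The variables include $K$ disjoint *blocks* $z^1,\dots,z^K\in\{\pm1\}^I$.

**The graph.** We encode $\Gamma$ in the manner of Feige et al. (1996). Each variable has two adjacent *literal* vertices, one for each value. Each constraint has a clique, with one vertex for each satisfying assignment of its variables. Such a vertex is also adjacent to the literals that it contradicts.

The literal pairs and the constraint cliques partition the vertices. An independent set meets all of these parts exactly when it encodes a satisfying assignment of $\Gamma$. Hence the maximum independent sets correspond to the satisfying assignments.

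**The catalogue.** Each vertex is a type with $x=1/2$. One more type $\star$ has $x=1$ and is the agent's least favorite. We choose $n=\Theta(N)$ so that there are at most $N$ types, and pad the catalogue with types that never occur.

Making $\star$ eligible never hurts, and messages do not depend on the eligible set. So we assume $\star\in E$ throughout. Let $B$ be the set of vertices outside $E$. We call $E$ *valid* if $B$ is a maximum independent set.

**The distribution.** A *signal* is a set with one literal from each block. We write it as $((i_1,\tau_1),\dots,(i_K,\tau_K))$, where $(i_j,\tau_j)$ is the literal $z^j_{i_j}=\tau_j$. Let $\nu$ be uniform on signals. Put
$$p=\frac1{n+\#\text{vertices}+2\,\#\text{edges}},\qquad\lambda=np=\Theta(1).$$
Let $\phi$ be a function on signals with $\mathbb E_\nu\phi=0$ and $|\phi|\le1/2$. The distribution $\mathcal D_\phi$ draws:

- each edge $\{u,v\}$ with probability $2p$;
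- each set $\{u,\star\}$, for a vertex $u$, with probability $p$;
- with the remaining probability $\lambda$, a signal with density $1-\phi$ relative to $\nu$.

Write $V_\phi$ for the resulting value function. Let $e(B)$ be the number of edges inside $B$, and let $b_j$ be the fraction of the literals of block $j$ that lie in $B$. Adding up the three cases gives
$$V_0(E)=\text{const}+p\Big(\frac{|B|}2-e(B)\Big)-\frac\lambda2\prod_jb_j$$
and
$$V_\phi(E)=V_0(E)+\frac\lambda2\,\mathbb E_\nu\big[\phi\,\mathbf 1\{S\subseteq B\}\big].\tag{C.1}$$

**Lemma C.1.** *All valid sets have the same value $V^*$ under $V_0$. Every other set has $V_0(E)\le V^*-p/4$.*

*Proof.* All valid sets have the same $|B|$, have $e(B)=0$, and have every $b_j=1/2$.

Suppose that $B$ is independent and misses $q\ge1$ parts. Then $\sum_j(1/2-b_j)\le q/(2n)$, so $\prod_jb_j\ge2^{-K}-q/(2n)$. Hence
$$V_0(E)\le V^*-\frac{qp}2+\frac{\lambda q}{4n}=V^*-\frac{qp}4.$$
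If $B$ contains an edge, deleting one endpoint from $B$ raises $V_0$ by at least $p/2$. Repeating this until $B$ is independent shows that $V_0(E)\le V^*-p/2$. ∎

If $E$ is valid and encodes the blocks $z^1,\dots,z^K$, then for every signal $S$,
$$\mathbf 1\{S\subseteq B\}=\prod_{j=1}^K\frac{1+\tau_jz^j_{i_j}}2.\tag{C.2}$$

**The information in one message.** A function $\sigma$ with $L$ values partitions the sets $S$ into at most $L$ cells $O$. For each cell,
$$\mathcal D_\phi(O)=\mathcal D_0(O)-\lambda\,\mathbb E_\nu[\phi\mathbf 1_O]\ \ge\ \lambda\nu(O)/2.\tag{C.3}$$
Cells with $\nu(O)=0$ have probabilities that do not depend on $\phi$. For any orthonormal family $(\psi_i)$ in $L^2(\nu)$, Bessel's inequality gives
$$\sum_{O:\,\nu(O)>0}\ \sum_i\frac{(\mathbb E_\nu[\psi_i\mathbf 1_O])^2}{\nu(O)}\le L.\tag{C.4}$$
This is the argument by which Barnes et al. (2020) bound the Fisher information of a quantized sample.

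## D Proof of Theorem 4.1

Let $\Gamma$ consist of the $K$ blocks with no constraints. For $a\in I^K$, put $\psi_a(S)=\prod_j\tau_j\chi_{a_j}(i_j)$. These $n^K$ functions are orthonormal and have mean zero. Set
$$\varepsilon=2^{-K-2}\min\Big\{1,\sqrt{n^K/(LT)}\Big\}.$$
Let $\mathbb P$ and $\mathbb P_a$ be the laws of the interaction under $\mathcal D_0$ and $\mathcal D_{\varepsilon\psi_a}$.

Write $c_a(E)=\mathbb E_\nu[\psi_a\mathbf 1\{S\subseteq B\}]$. By (C.2), the valid set with $z^j=\chi_{a_j}$ for all $j$ has $c_a=2^{-K}$. By (C.1) and Lemma C.1, the regret under $\mathbb P_a$ is at least
$$\frac{\lambda\varepsilon T}2\Big(2^{-K}-\mathbb E_a\,\frac1T\sum_t|c_a(E_t)|\Big).\tag{D.1}$$
Bessel's inequality gives $\sum_ac_a(E)^2\le1$. So for every $E$, the average of $|c_a(E)|$ over $a$ is at most $n^{-K/2}$.

Apply the chain rule to $\mathrm{KL}(\mathbb P\|\mathbb P_a)$, and bound each round's divergence by the $\chi^2$-divergence. By (C.3) and (C.4),
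$$\sum_a\mathrm{KL}(\mathbb P\|\mathbb P_a)\le2\varepsilon^2LT.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P,\mathbb P_a)$ is at most $\varepsilon\sqrt{LT/n^K}\le2^{-K-2}$. The average of (D.1) over $a$ is therefore at least
$$\frac{\lambda\varepsilon T}2\big(2^{-K}-2^{-K-2}-n^{-K/2}\big)=\Omega(\varepsilon T).\qquad∎$$

## E Proof of Theorem 4.2

We need three lemmas. The first is the familiar fact that small subsystems of a random sparse linear system are linearly independent. Bogdanov et al. (2002) used this fact for lower bounds in property testing.

**Lemma E.1.** *There is an absolute constant $c_0>0$ such that the following holds for all large $n$, with $m=\lceil n/200\rceil$. There is a map $c:\{\pm1\}^m\to\{\pm1\}^n$, each coordinate of which is a product of three inputs, such that for uniform $s$ any $k$ coordinates of $c(s)$ are independent and uniform. Here $k$ is an even integer with $k\ge c_0n$.*

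*Proof.* Choose all $3n$ input indices independently and uniformly. The product of $j$ given coordinates has mean zero unless their $3j$ indices can be matched into equal pairs. That event has probability at most $(3j/m)^{3j/2}$. Moreover,
$$\binom nj\Big(\frac{3j}m\Big)^{3j/2}\le\Big(e\cdot600^{3/2}\sqrt{j/n}\Big)^j\le3^{-j}$$
whenever $j/n$ is below a small absolute constant. Since $\sum_{j\ge1}3^{-j}<1$, some choice makes all these products mean zero. ∎

Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Let $\bar\rho_0$ be the law of $b+2G$ for uniform $b\in\{\pm1\}^n$. Let $\bar\rho_1$ be the law of $c(s)+2G$ for uniform $s$.

The next lemma compares these laws on Gaussian likelihoods. Its proof expands a Fourier representation in a Taylor series, as in Kane et al. (2010). It uses noise to damp the high frequencies, in the spirit of Haramaty et al. (2018). What matters for us is that the bound does not depend on the matrix $A$.

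**Lemma E.2.** *Let $\xi,w^*\in\mathbb R^n$, let $A$ be positive semidefinite, and put*
$$F(w)=\exp\Big(\xi\cdot(w-w^*)-\tfrac12(w-w^*)^\top A(w-w^*)\Big).$$
*Then*
$$\Big|\int F\,d\bar\rho_1-\int F\,d\bar\rho_0\Big|\le2^{1-k}\exp\Big(\|\xi\|\big(\|w^*\|+\sqrt n\big)+4\|\xi\|^2\Big).$$

*Proof.* Let $g\sim\mathcal N(0,A)$ and $\zeta=\xi+\mathrm ig$, and extend the dot product bilinearly. Then $F(w)=\mathbb E_g\,e^{\zeta\cdot(w-w^*)}$. After integrating out $G$, the difference of the two integrals is
$$\mathbb E_g\Big[e^{-\zeta\cdot w^*}\,e^{2\zeta\cdot\zeta}\,\big(\mathbb E_se^{\zeta\cdot c(s)}-\mathbb E_be^{\zeta\cdot b}\big)\Big].\tag{E.1}$$

Fix $g$, and expand both inner exponentials up to degree $k-1$. The polynomial parts have equal means by Lemma E.1. The remainder of $e^z$ has modulus at most $e^{|\mathrm{Re}\,z|}|z|^k/k!$, and here $|\mathrm{Re}\,z|\le\sqrt n\|\xi\|$.

Since $k$ is even, $|\zeta\cdot b|^k$ is a polynomial of degree $k$ in $b$. It therefore has the same mean under both laws. The mixed moments of $b$ are nonnegative and bounded by the Gaussian ones, so this mean is at most
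$$\mathbb E_b\Big(\sum_i|\zeta_i|b_i\Big)^k\le(k-1)!!\,\|\zeta\|^k.$$
Also,
$$\frac{(k-1)!!\,\|\zeta\|^k}{k!}=2^{-k}\frac{(2\|\zeta\|^2)^{k/2}}{(k/2)!}\le2^{-k}e^{2\|\xi\|^2+2\|g\|^2}.$$
So the inner difference in (E.1) has modulus at most $2^{1-k}\exp(\sqrt n\|\xi\|+2\|\xi\|^2+2\|g\|^2)$.

Finally, $|e^{2\zeta\cdot\zeta}|=e^{2\|\xi\|^2-2\|g\|^2}$ and $|e^{-\zeta\cdot w^*}|\le e^{\|\xi\|\|w^*\|}$. The terms in $\|g\|^2$ cancel, and the claim follows. ∎

Let $\rho_0$ and $\rho_1$ be $\bar\rho_0$ and $\bar\rho_1$ conditioned on the box $Q=[-n,n]^n$. In each case the discarded mass is $e^{-\Omega(n^2)}$.

**Lemma E.3.** *For every smooth positive function $\ell$ on $Q$,*
$$\int\ell\,\ln\frac{\ell}{\int\ell\,d\rho_0}\,d\rho_0\le\frac83\int\frac{\|\nabla\ell\|^2}\ell\,d\rho_0.$$

*Proof.* The Bakry–Émery logarithmic Sobolev inequality gives this bound, with constant $1/(2\theta)$, for any probability density $e^{-\Psi}$ on a convex set with $\nabla^2\Psi\succeq\theta\,\mathrm{Id}$ (see Bobkov and Ledoux, 2000). The measure $\rho_0$ is a product of densities proportional to $e^{-t^2/8}\cosh(t/4)$. So we may take $\theta=1/4-1/16=3/16$. ∎

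We now prove the theorem. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $T$, $L$ and the strategy.

**Step 1: the instance.** The system $\Gamma$ has the $K$ blocks and $m$ further variables $s$. Its constraints are as follows.

- For each $j<K$, we require $z^j_0=1$. For each $i$ of Hamming weight at least two, we also require $z^j_i=z^j_{i'}z^j_{i+i'}$, where $i'$ is the first unit vector in the support of $i$. These constraints say exactly that $z^j=\chi_{a_j}$ for some $a_j\in I$.
- For each $i\in I$, we require $z^K_i=c(s)_i$.

A valid set thus encodes an *address* $a\in I^{K-1}$ and a codeword $c(s)$, and every such pair occurs. Let $M=n^{K-1}$ be the number of addresses.

Fix an absolute constant $\delta\in(0,1)$ with $4\sqrt{40\delta}+270\delta<c_0\ln2$, and set
$$\varepsilon=\sqrt{\delta n^{K+1}/(LT)}.$$
The assumption on $T$ gives $\varepsilon\le n^{-K-5}$. The functions
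$$\psi_{a,i}(S)=\sqrt n\;\mathbf 1\{i_K=i\}\;\tau_1\cdots\tau_K\prod_{j<K}\chi_{a_j}(i_j),\qquad a\in I^{K-1},\ i\in I,$$
are orthonormal and have mean zero. For a matrix $W$ with one column $W_a\in Q$ per address, put
$$\phi_W=\frac\varepsilon{\sqrt n}\sum_{a,i}W_{a,i}\,\psi_{a,i}.$$
Then $|\phi_W|\le\varepsilon Mn\le n^{-5}$, so $\mathcal D_{\phi_W}$ is well defined.

By (C.1) and Lemma C.1, every invalid set has value at most $V^*-p/4+pn^{-4}/2\le V^*$. By (C.1) and (C.2), the valid set encoding $(a,c(s))$ has value
$$V^*+\kappa\varepsilon\,\frac{W_a\cdot c(s)}n,\qquad\kappa=\lambda2^{-K-1}.\tag{E.2}$$

Let $\mathbb P$ be the joint law of $W$ and the interaction when all columns are drawn independently from $\rho_0$. Let $\mathbb P_a$ be the same law, except that column $a$ is drawn from $\rho_1$. Expectations below are under $\mathbb P$.

**Step 2: the principal must find the address.** Under $\mathbb P_a$, the planted codeword satisfies $W_a\cdot c(s)\ge3n/4$ with probability $1-o(1)$.

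Under $\bar\rho_0$, the inner product with a fixed codeword is sub-Gaussian with variance proxy $5n$. It therefore exceeds $n/4$ with probability at most $e^{-n/160}$. Since $M2^me^{-n/160}=o(1)$, with probability $1-o(1)$ no other column has inner product above $n/4$ with any codeword.

On these two events, (E.2) shows that every set other than a valid set with address $a$ is suboptimal by at least $\kappa\varepsilon/2$. Let $T_a$ count the rounds in which a valid set with address $a$ is played. The expected regret under $\mathbb P_a$ is then at least
$$\frac{\kappa\varepsilon T}4\big(\mathbb P_a(T_a\le T/2)-o(1)\big).\tag{E.3}$$

**Step 3: some column is neglected.** Once the principal's random seed is fixed, her strategy is deterministic. The probability $\ell_h(W)$ of a message sequence $h$ is then a product of $T$ cell probabilities, each affine in $W$. All the distributions $\mathcal D_{\phi_W}$ have the same support, so we restrict to sequences with $\ell_h>0$.

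Let $\xi_a=\nabla_{W_a}\ln\ell_h(W)$ be the score of column $a$, evaluated at the true $W$ and the realized $h$. Given $W$, it is a sum of martingale differences, one for each round. By (C.3) and (C.4), the conditional second moments of one round, summed over all columns, are at most $2L\varepsilon^2/n$. Hence
$$\sum_a\mathbb E\|\xi_a\|^2\le2TL\varepsilon^2/n=2\delta nM.$$
We also have $\sum_a\mathbb P(T_a>T/2)\le1$. So each of the following two inequalities fails for fewer than half of the addresses:
$$\mathbb E\|\xi_a\|^2\le4\delta n,\qquad\mathbb P(T_a>T/2)\le2/M.\tag{E.4}$$

Fix an address $a$ that satisfies both. Write $\xi=\xi_a$ and $w^*=W_a$. Let $\ell(w)$ be $\ell_h(W)$ with column $a$ replaced by $w$, and put $Z_j=\int\ell\,d\rho_j$ for $j=0,1$.

Let $Y$ consist of the seed, the other columns and $h$. The likelihood ratio of $Y$ between $\mathbb P_a$ and $\mathbb P$ is $Z_1/Z_0$. We will show that it is usually close to $1$.

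**Step 4: $Z_0$ is not too small.** We bound mutual information by Fisher information through a logarithmic Sobolev inequality, as in Aras et al. (2019). Let $X=\ell(w^*)/Z_0$. Apply Lemma E.3 for each $h$, sum over $h$, and average over the seed and the other columns. This gives
$$\mathbb E\ln X\le\tfrac83\,\mathbb E\|\xi\|^2\le11\delta n.$$
Also $\mathbb E[1/X]=1$, because $Z_0$ sums to $1$ over $h$. Hence $\mathbb E(\ln X)_+\le11\delta n+1$.

The coordinates of $w^*$ are i.i.d., with second moment at most $5$ and bounded fourth moment. By Markov's and Chebyshev's inequalities, the event
$$\|\xi\|^2\le40\delta n,\qquad X\le e^{110\delta n+10},\qquad\|w^*\|\le3\sqrt n\tag{E.5}$$
has $\mathbb P$-probability at least $4/5-o(1)$.

**Step 5: the likelihood is nearly Gaussian.** Each factor of $\ell$ is affine, so
$$\frac{\ell(w)}{\ell(w^*)}=\prod_{t=1}^T\big(1+g_t\cdot(w-w^*)\big)$$
for some vectors $g_t$ with $\sum_tg_t=\xi$.

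Changing one column within $Q$ changes $\phi_W$ by at most $2\varepsilon n$ pointwise. By (C.3), it follows that $|g_t\cdot(w-w^*)|\le4\varepsilon n$ on $Q$. We have $|\ln(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$, and
$$T(4\varepsilon n)^3=64\,\delta\,\varepsilon\,n^{K+4}/L\le64/n.$$
Let $F$ be as in Lemma E.2, with $A=\sum_tg_tg_t^\top$. Then $\ell(w)/\ell(w^*)=(1+o(1))F(w)$ uniformly on $Q$. Therefore
$$\frac{Z_j}{\ell(w^*)}=(1+o(1))\,J_j,\qquad J_j=\int_QF\,d\bar\rho_j.\tag{E.6}$$

**Step 6: the two laws are close.** Suppose that (E.5) holds. By (E.6),
$$J_0\ge(1-o(1))\,e^{-110\delta n-10}.$$
Since $F(w)\le e^{\xi\cdot(w-w^*)}$, we have $\int F^2d\bar\rho_j\le e^{O(n)}$. By Cauchy–Schwarz, the integral of $F$ outside $Q$ is at most $e^{-\Omega(n^2)}$ under either law. Lemma E.2 now gives
$$|J_1-J_0|\le2^{1-c_0n}\exp\big(4\sqrt{40\delta}\,n+160\delta n\big)+e^{-\Omega(n^2)}.$$
By the choice of $\delta$, the right side is $o(J_0)$. So $Z_1/Z_0=1+o(1)$ on the event (E.5).

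The total variation distance between the two laws of $Y$ is thus
$$\mathbb E\,(1-Z_1/Z_0)_+\le1/5+o(1).$$
The count $T_a$ is a function of $Y$, so (E.4) gives $\mathbb P_a(T_a>T/2)\le1/5+o(1)$. By (E.3), the expected regret under $\mathbb P_a$ is
$$\Omega(\varepsilon T)=\Omega\big(\sqrt{N^{K+1}T/L}\big).$$
Some fixed $W$ attains at least this average. ∎

## F Proof of Theorem 5.1

We use the following result of Buhrman et al. (1999), in its symmetrized form. There is a univariate polynomial $P_1$ of degree $O(\sqrt{K\log(1/\varepsilon)})$ with $P_1(0)=1$ and $|P_1(l)|\le\varepsilon$ for $l=1,\dots,K$.

We need the errors to be summable. Let $C_s$ be the Chebyshev polynomial of degree $s=\lceil\sqrt K\rceil$, and put
$$P_2(l)=\left(\frac{K\big(1-C_s(1-2l/K)\big)}{2s^2l}\right)^2.$$
Since $C_s(1)=1$ and $C_s'(1)=s^2$, this is a polynomial with $P_2(0)=1$. Since $|C_s|\le1$ on $[-1,1]$, we have $0\le P_2(l)\le l^{-2}$ for $1\le l\le K$. The product $P=P_1P_2$ has degree $D=O(\sqrt{K\log(1/\varepsilon)})$ and satisfies
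$$P(0)=1,\qquad\sum_{l=1}^K|P(l)|\le2\varepsilon.$$

For $R\subseteq[N]$, define
$$g(R)=\sum_{u=1}^Nx_u\Big(P\big(|R\cap[u-1]|\big)-P\big(|R\cap[u]|\big)\Big).$$
If $R=\{u_1<\dots<u_j\}$, then $g(R)=\sum_{l\le j}x_{u_l}(P(l-1)-P(l))$. For $1\le j\le K$, this differs from $x_{u_1}$ by at most $4\varepsilon$. Hence $|g(S\cap E)-f_S(E)|\le4\varepsilon$ whenever $|S|\le K$.

The function $g$ has degree at most $D$ in the indicator vector of $R$. So $g(R)=\sum_{J\subseteq R,\,|J|\le D}c_J$, with coefficients known to the principal. For $|J|\le K$, Möbius inversion and the bound $|g|\le3$ on subsets of $J$ give $|c_J|\le3\cdot2^D$. Consequently, every $V(E)$ is within $4\varepsilon$ of
$$\sum_{\substack{J\subseteq E\\|J|\le\min\{D,K\}}}c_J\Pr(J\subseteq S),\qquad\text{where}\quad\Pr(J\subseteq S)=\sum_{J'\subseteq J}(-1)^{|J'|}\Pr(S\cap J'=\emptyset).$$
This is a linear combination of the probabilities $\Pr(S\cap J'=\emptyset)$ with $|J'|\le D$. Its coefficients have total absolute value at most $3(4N+4)^D$.

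Announcing $J'$ as the eligible set reveals whether $S\cap J'=\emptyset$. By Hoeffding's inequality, $\varepsilon^{-2}\log(1/\varepsilon)N^{O(D)}$ rounds suffice to estimate all of these probabilities within $\varepsilon/(3(4N+4)^D)$, with probability at least $1-\varepsilon$. On that event, the principal knows every $V(E)$ within $5\varepsilon$.

She announces the set with the best estimate in all remaining rounds and loses at most $11\varepsilon$ per round in expectation. Replacing $\varepsilon$ by $\varepsilon/11$ completes the proof. ∎
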